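# Library-Free Global Control of Nonlinear Systems: One Unknown Internal State Can Be Handled, Two Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a continuous-time nonlinear system can be made globally ultimately bounded without a model or a function library. We consider a strict-feedback chain, with known control directions, that drives $k$ internal states. All nonlinearities are unknown, the internal dynamics may be unstable, disturbances are bounded, and the full state is measured exactly.

For $k\le1$ and any given $R>0$, we construct one controller that achieves the ultimate bound $R$ globally on every system for which model-based static feedback achieves a smaller bound semiglobally. The same holds for every $k$ if a control Lyapunov function of the internal dynamics is known. For $k\ge2$, no deterministic controller can even keep all stabilizable systems bounded. This remains true if one of two given nonproportional quadratic forms is known to be a control Lyapunov function.

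Under polynomial growth bounds, a countable list of candidate Lyapunov functions suffices, but a continuum need not. For $k\ge3$, we exhibit a known family of stabilizable systems with one scalar parameter such that every controller fails on almost every member. For the system class of Samari, Incremona, Ferrara and Lavaei, with the input direction and an achievable bound given, it follows that the polynomial library can be removed if and only if the system order is at most three. The controllers carry no transient guarantee.

## 1 Introduction

A feedback design for an unknown nonlinear system must start from some prior knowledge. In direct data-driven control, this is usually a *library*, that is, a finite list of functions whose span contains the dynamics (Guo et al., 2022; De Persis et al., 2023; Zaker et al., 2026). The library is what extends information from a bounded experiment to the whole state space. It is also an assumption that such an experiment cannot verify.

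Samari et al. (2025) remove the library from one equation. Their sliding mode design allows an arbitrary continuously differentiable nonlinearity in the actuated, or lower, dynamics. The upper dynamics must still be polynomial with a known degree bound, and must admit a virtual feedback that makes them input-to-state stable (ISS). This raises the question of whether the remaining library is necessary. A controller can keep learning while it acts, and in continuous time it can experiment arbitrarily fast. Stabilizability alone might therefore be enough.

Existing library-free methods rely on additional structure. Funnel and prescribed-performance controllers handle unknown chains whose internal dynamics are stable or absent (Ilchmann et al., 2002; Bechlioulis and Rovithakis, 2014; Berger et al., 2021). Extremum seeking gives semiglobal practical stability of control-affine systems when a suitable control Lyapunov function (CLF) is known (Scheinker and Krstić, 2013).

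For linear systems, a search through candidate controllers does turn stabilizability into adaptive stabilization (Mårtensson, 1985; Fu and Barmish, 1986). Nonlinear versions require suitably robust candidates (Pomet, 1992; Angeli and Mosca, 2002; Ho et al., 2021), while finite-time identification uses a linear parametrization (Karafyllis and Krstic, 2018). Known limits on the capability of feedback concern discrete-time or sampled systems (Xie and Guo, 2000; Xue and Guo, 2002; Liu, 2026). They exploit the delay between observation and correction, which is absent here. To our knowledge, the boundary of library-free global control in continuous time has not been identified.

**Central Contribution.** We locate this boundary for a class that contains the systems of Samari et al. (2025). Let $k$ be the number of states outside the actuated chain.

*(i)* If $k\le1$, a single controller achieves globally any prescribed ultimate bound that model-based feedback can improve on semiglobally. No minimum-phase or growth assumption is made. For larger $k$, one known CLF of the internal dynamics suffices (Theorem 1).

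*(ii)* If $k\ge2$, no deterministic controller keeps all stabilizable systems bounded, even without disturbances and with only two quadratic candidates for the CLF (Theorem 3). Impossibility persists under the ISS assumption of Samari et al. with all its constants known (Theorem 4).

*(iii)* Under unknown polynomial growth bounds, any countable list that contains a CLF suffices (Theorem 2).

*(iv)* For $k\ge3$, there is a known one-parameter family with such bounds on almost every member of which any given controller fails. For $k\ge4$, its ISS Lyapunov functions are quadratic (Theorem 5). A noisy offline experiment does not remove this obstruction (Corollary 2).

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\langle v\rangle:=(1+\|v\|^2)^{1/2}$. A nonnegative function is *proper* if its sublevel sets are compact. Smooth means $C^\infty$. We fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\chi'|\le2$.

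## 2 Problem Formulation

### 2.1 System Description

**Definition 1.** A *plant* is a system
$$
\begin{aligned}
\dot w&=q(w,\xi_1)+d_0,\\
\dot\xi_i&=f_i(w,\xi_1,\dots,\xi_i)+G_i(w,\xi_1,\dots,\xi_i)\,\xi_{i+1}+d_i,\qquad 1\le i\le\ell,
\end{aligned}\tag{1}
$$
with internal state $w\in\mathbb R^k$, chain states $\xi_i\in\mathbb R^m$, and input $u=\xi_{\ell+1}$. The maps $q,f_i,G_i$ are locally Lipschitz, and $G_i+G_i^\top\succ0$ everywhere. The disturbance $d=(d_0,\dots,d_\ell)$ is measurable with values in a compact set $\mathcal D\ni0$. The state $x=(w,\xi_1,\dots,\xi_\ell)$ is measured, whereas $q,f_i,G_i$ and $\mathcal D$ are unknown. □

Samari et al. (2025) study
$$
\dot x_r=p(x_r)+a x_n+d_r,\qquad \dot x_n=f(x)+b_nu+d_n, \tag{2}
$$
where $x_r\in\mathbb R^{n-1}$, $b_n>0$, $\|d_r\|\le\bar d_1$, $d_n$ is bounded, $f\in C^1$, and $p$ is polynomial. We allow any $p\in C^1$ and take $a\ne0$. Rotating $a$ onto the last coordinate axis turns (2) into (1) with $m=1$, $\ell=2$ and $k=n-2$.

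Our benchmark is what a designer who knows the model can achieve semiglobally.

**Definition 2.** A plant is *$R$-stabilizable* if there is $R'<R$ with the following property. For every $\varrho>0$, there are a locally Lipschitz feedback $u=\psi(x)$ and numbers $B,T>0$ such that, under every disturbance, solutions with $\|x(0)\|\le\varrho$ satisfy $\|x(t)\|\le B$ for $t\ge0$ and $\|x(t)\|\le R'$ for $t\ge T$. □

We use three assumptions, and each result states which one it needs. The first is the stabilizability assumption of Samari et al. (2025).

**Assumption 1.** For (2), there are a polynomial $\varphi$ with $\varphi(0)=0$, a $C^1$ function $V$, and constants $\underline\alpha,\overline\alpha,\kappa,\rho>0$ such that, for all $x_r$ and $d_r$,
$$
\underline\alpha\|x_r\|^2\le V\le\overline\alpha\|x_r\|^2,\qquad
\nabla V\cdot(p+a\varphi+d_r)\le-\kappa V+\rho\|d_r\|^2 .\quad\square
$$

The ultimate bound obtained in that work is $R^*:=(R_r^2+R_n^2)^{1/2}$, where $R_r:=\bar d_1\sqrt{\rho/(\kappa\underline\alpha)}$ and $R_n:=\max_{\|x_r\|\le R_r}|\varphi(x_r)|$.

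**Lemma 1.** Under Assumption 1, (2) is $R$-stabilizable for every $R>R^*$. □

**Proof:** Let $\sigma=x_n-\varphi(x_r)$ and choose
$$b_nu=\nabla\varphi\cdot(p+ax_n)-f-\lambda(1+\|\nabla\varphi\|^2)\sigma .$$
Young's inequality and Assumption 1 give
$$
\tfrac{d}{dt}\sigma^2\le-\lambda\sigma^2+\|d\|^2/\lambda,\qquad
\dot V\le-\kappa V+\rho(\bar d_1+\|a\||\sigma|)^2 .
$$
The resulting estimates are uniform on bounded sets of initial states. As $\lambda\to\infty$, the ultimate bounds on $\|x_r\|$ and $|x_n|$ tend to $R_r$ and $R_n$. ■

The other two assumptions describe knowledge that may replace a library. For a $C^1$ function $W$, write
$$\mathcal LW(w,y):=\max_{d\in\mathcal D}\nabla W(w)\cdot\big(q(w,y)+d_0\big).$$

**Assumption 2.** A proper $C^1$ function $W$ and a number $c>0$ are known such that every $w$ with $W(w)\ge c$ admits a $y$ with $\mathcal LW(w,y)<0$. □

**Assumption 3.** A sequence $W_1,W_2,\dots$ of proper $C^1$ functions is known. The map $q$ is $C^1$, and for some unknown positive integers $\iota$ and $M$:

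- $\|q(w,y)\|+\|Dq(w,y)\|\le M(1+\|w\|+\|y\|)^M$ everywhere;
- every $w$ with $W_\iota(w)\ge M$ admits a $y$ with $\|y\|\le M(1+\|w\|)^M$ and $\mathcal LW_\iota(w,y)\le-1$. □

### 2.2 Design Approach

An impossibility result should not depend on a controller architecture. We therefore use a broad definition.

**Definition 3.** A *record* consists of a state signal, an input signal, and any internal controller signals on an interval $[0,T)$, where $0\le T\le\infty$. A *controller* is a set of records that contains the empty record and is closed under restriction and under unions of increasing chains. A *run* from $x_0$ is a record of the controller that satisfies the plant equations with initial state $x_0$.

The controller *achieves $R$* on a plant if, for every initial state and disturbance, every maximal run has $T=\infty$, bounded $x$ and $u$, and $\|x(t)\|<R$ for all large $t$. It *fails* from $x_0$ if, with $d=0$, some maximal run has $T<\infty$ or unbounded $x$. □

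Maximal runs exist by Zorn's lemma. The definition covers dynamic, adaptive, switching and Filippov controllers. It allows unlimited memory and exact differentiation of the state.

> **Problem 1.** Given $R>0$, decide whether a single controller achieves $R$ on all $R$-stabilizable plants of given dimensions. When none does, determine whether knowledge of candidate Lyapunov functions or growth bounds is enough. □

Our design has two stages. The first, called *homing*, brings the state into a fixed ball from any initial point. The second tests candidate feedbacks from that ball and calls the first stage after every failure. The second stage works in every dimension, so the obstruction for $k\ge2$ lies in homing.

## 3 Library-Free Framework

Section 3.1 constructs the controllers. Section 3.2 shows that they have no counterpart for two unknown internal states, and Section 3.3 treats known families with growth bounds.

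### 3.1 Controller Design

We start from the funnel construction of Ilchmann et al. (2002) and Bechlioulis and Rovithakis (2014), including its short proof. For $1\le j\le\ell$, call $(w,\xi_1,\dots,\xi_{j-1})$ the *upstream state* of $\xi_j$.

**Lemma 2.** Let $\epsilon>0$, and let $\bar\xi$ be a bounded Lipschitz reference with $\bar\xi(t_0)=\xi_j(t_0)$. There is a feedback, independent of the plant, with the following property. As long as the upstream state remains in a bounded set, the solution continues, $x$ and $u$ are bounded, and $\|\xi_j-\bar\xi\|<\epsilon$. □

**Proof:** Let $\Phi(e)=e/(1-\|e\|^2)$ and $\epsilon_j=\epsilon$. Set
$$
e_j=\frac{\xi_j-\bar\xi}{\epsilon_j},\qquad e_{i+1}=\frac{\xi_{i+1}+\Phi(e_i)}{\epsilon_{i+1}}\quad(j\le i<\ell),\qquad u=-\Phi(e_\ell),
$$
choosing the constants $\epsilon_{i+1}$ successively so that $\|e_{i+1}(t_0)\|<1$.

Consider an interval on which the upstream state is bounded and all $\|e_i\|<1$. Suppose inductively that $e_j,\dots,e_{i-1}$ have bounded derivatives and norms bounded away from $1$. Then $\xi_j,\dots,\xi_i$ are bounded, and $\epsilon_i\dot e_i$ equals $-G_i\Phi(e_i)$ plus a bounded term. Along the solution, $G_i+G_i^\top$ is uniformly positive definite. Hence $\|e_i\|$ decreases whenever it is close enough to $1$. It is therefore bounded away from $1$, and $\dot e_i$ is bounded. This completes the induction and excludes escape from the domain of the feedback. ■

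The next procedure moves a chain state anywhere while barely moving its upstream state.

**Lemma 3 (transfer).** Given $j$, $y\in\mathbb R^m$ and $\delta>0$, there is a plant-independent procedure that ends in finite time, after finitely many switches, with $\|\xi_j-y\|<\delta$. Throughout it, the upstream state stays within $\delta$ of its initial value. □

**Proof:** In attempt $i=1,2,\dots$, apply Lemma 2 with tolerance $\delta2^{-i}$. Let the reference move linearly from the current $\xi_j$ to $y$ in time $4^{-i}$. Abort the attempt if the upstream state moves by $\delta2^{-i}$ during it, and stop at the first completed attempt.

Over all attempts, the upstream state moves by at most $\delta$, and $\|\xi_j-y\|$ grows by at most $\delta$. The upstream velocity depends only on the upstream state, $\xi_j$ and $d$. It is thus bounded by a constant $C$ independent of $i$. An attempt with $C4^{-i}<\delta2^{-i}$ cannot be aborted. ■

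We now define homing for a proper $C^1$ function $W$ and a level $c$. Enumerate $\mathbb Q^m\times\mathbb Q_{>0}$ as $(y_i,\gamma_i)_{i\ge1}$, and put $\delta_N=2^{-N}$. *Round $N$* performs the following two steps for each $i=1,\dots,N$.

- **Transfer.** Move $\xi_1$ to $y_i$ by Lemma 3. Take $\delta\le\delta_N$ so small that $W$ varies by at most $\delta_N$ on the $\delta$-ball around the current $w$.
- **Hold.** From the current time $t_0$, keep $\xi_1$ within $\delta_N$ of $\xi_1(t_0)$ by Lemma 2, until
$$W(w(t))+\gamma_i(t-t_0)=W(w(t_0))+\delta_N.\tag{3}$$

Rounds $1,2,\dots$ are executed until $W(w)\le c$. Then $\xi_1,\dots,\xi_\ell$ are transferred to $0$, in this order, with $\delta=1$. If homing ends, the state lies in a ball whose radius $\varrho_0$ depends only on $W$, $c$ and $\ell$. For $k=0$ the rounds are omitted.

**Lemma 4 (homing).** On every plant, each round takes finite time and finitely many switches. Under Assumption 2, homing ends. If Assumption 3 holds with $W_\iota=W$ and $M=c$, and $\|d\|\le M$ on $\mathcal D$, then the number of rounds has a bound that depends only on $W$, $M$ and the initial value $W^0$ of $W(w)$. □

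**Proof:** During a step of round $N$, $W$ rises by at most $\delta_N$. Since $\sum_N2N\delta_N=4$, the internal state stays in the compact set
$$K=\{w:\ c\le W(w)\le W^0+4\}$$
during the rounds. Lemmas 2 and 3 therefore apply. Every hold ends because $W\ge0$. This proves the first claim.

Suppose Assumption 2 holds. By continuity and compactness, there are $r>0$ and $i_0$ such that each $w^*\in K$ has an index $i\le i_0$ with
$$\mathcal LW(w,y)\le-\gamma_i\quad\text{whenever }\|w-w^*\|\le r,\ \|y-y_i\|\le r.\tag{4}$$
During hold $i$ we have $\|\xi_1-y_i\|<2\delta_N\le1$. Hence there is $C>0$ such that $\|\dot w\|\le C$ during all holds with $i\le i_0$. Put $\gamma=\min_{i\le i_0}\gamma_i$.

Consider a completed round $N\ge i_0$ with $2N\delta_N\le r$. Let it start at $w^*$, and choose $i$ as in (4). If $w$ stayed within $r$ of $w^*$ throughout hold $i$, then (3) could never occur. So $w$ leaves that ball before hold $i$ ends. The transfers move $w$ by at most $N\delta_N\le r/2$ in total. The first $i_0$ holds must therefore last at least $r/(2C)$ altogether.

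By (3), a hold with index $i$ and duration $\tau$ changes $W$ by $\delta_N-\gamma_i\tau$. The whole round thus changes $W$ by at most
$$2N\delta_N-\frac{\gamma r}{2C}.$$
There can be at most $2C(W^0+4)/(\gamma r)$ such rounds, so homing ends.

Under Assumption 3, the number $M$ bounds the required values of $y$ over $K$, as well as $q$ and its Lipschitz constant on each ball. The descent margin is $1$. Thus (4) holds with $\gamma_i=1/2$ on a finite net of points $y_i$, and $r,i_0,C$ can be chosen from $W,M,W^0$ alone. ■

For the second stage, which follows the search principle of Mårtensson (1985), enumerate all pairs $(\hat\psi_\nu,N_\nu)$. Here $\hat\psi_\nu$ is a polynomial feedback with rational coefficients and $N_\nu>\varrho_0$ is an integer.

> **Algorithm 1.** Library-free control
>
> **Require:** $R$, $W$, $c$. Set $\nu=1$.
>
> 1. Perform homing, and then reset a timer $\tau$ to zero.
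> 2. Apply $u=\hat\psi_\nu(x)$ until either $\|x\|\ge N_\nu$, or both $\tau\ge N_\nu$ and $\|x\|\ge R$.
> 3. Increase $\nu$ by one and return to step 1.

**Theorem 1.** Algorithm 1 achieves $R$, with finitely many switches, on every $R$-stabilizable plant that satisfies Assumption 2. If $k\le1$, it does so on every $R$-stabilizable plant, using $W=\|w\|^2$ and $c=R^2$. □

**Proof:** By Lemma 4, every homing ends. If step 2 ever continues indefinitely, the conclusion follows from its stopping rule. It therefore suffices to find one pair for which step 2 never ends when started in the ball of radius $\varrho_0$.

Take $\psi,B,T$ from Definition 2 with $\varrho=\max\{\varrho_0,R\}$. Approximate $\psi$ on the ball of radius $B+1$ by a rational polynomial map $\hat\psi$. Compare the solutions under $\psi$ and $\hat\psi$ with the same disturbance and the same initial state of norm at most $\varrho$. By Grönwall's inequality, for a close enough approximation they differ by less than $\min\{1,R-R'\}$ on $[0,2T]$.

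Under $\hat\psi$ we thus have $\|x\|<B+1$ on $[0,2T]$ and $\|x\|<R$ on $[T,2T]$. Restarting this argument at $T,2T,\dots$ extends the first bound to all $t\ge0$ and the second to all $t\ge T$. Any integer $N>\max\{B+1,T\}$ completes the required pair.

For $k=0$, homing needs no assumption. Let $k=1$, and suppose that Assumption 2 fails at some $w^*\ge R$. With $d_0^*=\max_{d\in\mathcal D}d_0$, this means $q(w^*,y)+d_0^*\ge0$ for all $y$. Apply a constant disturbance that attains $d_0^*$. Every bounded solution with $w(0)=w^*$ then satisfies $\dot w\ge-L|w-w^*|$ for some $L$. Hence $w(t)\ge w^*$ for all $t$, contradicting Definition 2. The case $w^*\le-R$ is symmetric. ■

Growth bounds allow a wrong Lyapunov function to be discarded in finite time, in the spirit of Angeli and Mosca (2002).

**Theorem 2.** Given $R$ and the sequence $(W_\iota)$, one controller achieves $R$, with finitely many switches, on every $R$-stabilizable plant that satisfies Assumption 3. □

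**Proof:** Enumerate the pairs $(\iota,M)$. For the current pair, run Algorithm 1 with $W=W_\iota$ and $c=M$. If a homing exceeds the number of rounds allowed by Lemma 4, pass to the next pair and restart the algorithm.

Each round is finite, and the proof of Theorem 1 bounds the number of tests for each pair. A pair is therefore either abandoned after finitely many switches or ends in a test that lasts forever. Enlarging $M$ preserves Assumption 3, so some pair satisfies it and also bounds $\mathcal D$. That pair is never abandoned. ■

**Remark 1.** These controllers use no offline data and no numerical disturbance bound. Their input is continuous except at finitely many instants. They do not enforce exact sliding, and the excursions of the state and input during the search may be very large. □

### 3.2 Impossibility with Two Internal States

We run the controller on a reference plant that cannot be stabilized. We then modify that plant away from the resulting trajectory so that it becomes stabilizable. Choosing an unknown function in response to the controller is the method of Xie and Guo (2000). In continuous time, we must also allow the controller to respond with infinite effort in finite time. The next lemma covers that case.

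**Lemma 5.** Consider a maximal run from $x_0$ of one plant, on $[0,T)$ and with $d=0$. Suppose a second plant has the same equations on an open set containing the closure of $\{x_0\}\cup x([0,T))$. Then the same record is a maximal run of the second plant. □

**Proof:** It is clearly a run. In a proper extension, $x(T)$ would belong to the stated closure, so the extension would remain in the open set for a short time. This would extend the run of the first plant. ■

**Theorem 3.** Let $k\ge2$ and $m,\ell\ge1$, and let $P_1,P_2\succ0$ be nonproportional. For every controller, there is a smooth plant with $f_i=0$, $G_i=I$ and $\mathcal D=\{0\}$ such that:

*(a)* for some $P\in\{P_1,P_2\}$ and some smooth $\phi$ with $\phi(0)=0$,
$$w^\top Pq(w,\phi(w))\le-w^\top Pw\quad\text{for all }w;\tag{5}$$

*(b)* the plant is $R$-stabilizable for every $R>0$;

*(c)* the controller fails from some initial state. □

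**Proof:** *Reference plant.* We use a smooth version of the spiral obtained by switching between two stable systems (Liberzon, 2003). Choose a plane $E$ on which the two quadratic forms are not proportional. In polar coordinates $(e^\varsigma,\vartheta)$ on $E$, write
$$\tfrac12\log(w^\top P_iw)=\varsigma-h_i(\vartheta).$$
Since $h_1-h_2$ is periodic and nonconstant, $\max\{h_1',h_2'\}$ has positive mean. Choose a smooth periodic $g<\max\{h_1',h_2'\}$ that also has positive mean.

Let $F$ be a smooth vector field on $\mathbb R^k$ that is given on $E\cap\{\|w\|\ge1\}$ by
$$\dot\vartheta=\lambda,\qquad\dot\varsigma=\lambda g(\vartheta).$$
For large $\lambda$, every point of this set satisfies
$$w^\top P_iF(w)<-w^\top P_iw\quad\text{for at least one }i.\tag{6}$$
An orbit $\omega(t)$ that starts far enough out in $E$ stays in $\{\|w\|\ge2\}$ and tends to infinity.

Use $q(w,y)=F(w)$ as the reference plant, and take a maximal run on $[0,T)$ with $w(0)=\omega(0)$. Along it, $w=\omega$. So either $T<\infty$ or the run is unbounded.

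*Modification.* If $T=\infty$, put $P=P_1$ and $\beta\equiv1$. If $T<\infty$, choose $P=P_i$ satisfying (6) on a small open ball $U$ around $\omega(T)$. In this case, let $\beta:\mathbb R^k\to[0,1]$ be smooth, zero near $\omega(T)$, and one outside $U$.

Let $Z$ be the closure of the set of values of $(w,\xi_1)$ along the run, including the initial value. Let $Z'$ be its part with $w\in\operatorname{supp}\beta$. Over any bounded set of $w$, the set $Z'$ arises from a compact subinterval of $[0,T)$ and is therefore bounded. It also has no point with $\|w\|<2$. Consequently there is a smooth $\phi$, zero near the origin, with $\|y-\phi(w)\|>2$ on $Z'$. Define
$$q(w,y)=F(w)-\beta(w)\,\chi(\|y-\phi(w)\|)\,\big(F(w)+w\big).$$

This map equals $F$ near $Z$, so Lemma 5 gives (c). Moreover, $q(w,\phi(w))=(1-\beta)F-\beta w$, and $\beta<1$ only in $U$. This gives (5). Integrator backstepping (Krstić et al., 1995) turns (5) into a smooth globally asymptotically stabilizing feedback for the chain, which proves (b). ■

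The feedback $\phi$ in this proof may grow very quickly. The next construction satisfies Assumption 1 with a cubic feedback and an almost Euclidean Lyapunov function.

**Theorem 4.** Let $n\ge4$ and $0<\epsilon\le1/4$. In (2), let $f=0$, $b_n=1$ and $a=(0,\dots,0,1)^\top$. For every controller there is a smooth $p$, with $p(0)=0$, such that the controller fails from some initial state, although Assumption 1 holds with a cubic $\varphi$ and
$$\underline\alpha=(1-\epsilon)^3,\qquad\overline\alpha=(1+\epsilon)^2,\qquad\kappa=1,\qquad\rho=27.\quad\square$$

**Proof:** *Reference plant.* Write $x_r=(w,y)$, and use $\dot w=w$, $\dot y=x_n$ as the reference. Start from $w(0)=(\bar s,\bar s,0,\dots,0)$ with $\bar s=100/\epsilon^2$, and take a maximal run on $[0,T)$. Again, either $T<\infty$ or the run is unbounded.

Choose times $t_j=t_0+j\epsilon/20$, $j\ge0$, with $0<t_0<\epsilon/20$ and no $t_j$ equal to $T$. Consider the numbers $\theta$ for which $|y(t_j)-\theta\bar se^{t_j}|\le2$ at some $t_j<T$. They form a set of measure at most
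$$\sum_{j\ge0}\frac{4}{\bar se^{t_j}}\le\frac4{\bar s}\Big(\frac{20}\epsilon+1\Big)<\epsilon .$$
Fix $\theta\in[0,\epsilon]$ outside this set, and put $\eta=y-\theta w_1$. By continuity, there are disjoint open intervals $I_j\subset(0,\infty)$ around the $t_j$ such that $|\eta(t)|>2$ on $I_j\cap[0,T)$.

In the coordinates $\zeta=(w,\eta)$, the run therefore lies in the closed set
$$
\Sigma=\Big\{\big(e^tw(0),\eta\big):\ t\ge0,\ \text{and either }|\eta|\ge2\text{ or }t\notin\textstyle\bigcup_jI_j\Big\}.
$$

*Lyapunov function.* Choose a smooth $S:\mathbb R\to[0,\epsilon]$, zero on $(-\infty,1]$, such that $sS'(s)=10$ whenever $s=\bar se^t$ with $t\ge0$ and $t\notin\bigcup_jI_j$. Such a function exists: it rises by at most $\epsilon/2$ between consecutive intervals and can drop back inside each of them. Set
$$
V=\|\zeta\|^2-w_2^2\,\chi(\eta)S(w_1),\qquad \varphi=\theta w_1-6(1+w_1^2)\eta .
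$$
We have $(1-\epsilon)\|\zeta\|^2\le V\le\|\zeta\|^2$ and $\big|\|\zeta\|-\|x_r\|\big|\le\epsilon\|x_r\|$. These give $\underline\alpha$ and $\overline\alpha$.

Take gradients with respect to $\zeta$. If $\partial_{w_2}V=0$, then $w_2=0$ and $\nabla V=2\zeta$. So $\nabla V$ vanishes only at the origin.

Under $x_n=\varphi$, the reference vector field is $X=(w,-6(1+w_1^2)\eta)$. We claim that
$$H:=\nabla V\cdot X+\tfrac1{68}\|\nabla V\|^2+V$$
is negative on $\Sigma$. At a point of $\Sigma$, write $w_1=w_2=s$. There $\chi(\eta)sS'(s)=10\chi(\eta)$, and hence
$$
w\cdot\nabla_wV\le(4-10\chi(\eta))s^2,\qquad\|\nabla_wV\|^2\le68s^2,\qquad V\le2s^2+\eta^2 .
$$
The derivative $\partial_\eta V=2\eta-s^2S\chi'(\eta)$ has the sign of $\eta$, and
$$2|\eta|\le|\partial_\eta V|\le2(1+s^2)|\eta| .$$
Combining these estimates,
$$
\begin{aligned}
H&\le(7-10\chi(\eta))s^2-5(1+s^2)|\eta||\partial_\eta V|+\eta^2\\
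&\le\big(7-10\chi(\eta)-10\eta^2\big)s^2\le-3s^2,
\end{aligned}
$$
where the last step uses $\chi(\eta)+\eta^2\ge1$.

*Modification.* The ratio $H/\|\nabla V\|^2$ is continuous away from the origin and negative near $\Sigma$. It is bounded near the origin, where $V=\|\zeta\|^2$. A partition of unity gives a smooth $\Lambda\ge0$, zero near $\Sigma$, with $H\le\Lambda\|\nabla V\|^2$ everywhere.

Define $p$ by adding $-\Lambda\nabla V$ to the reference drift in the $\zeta$-coordinates. The transformed disturbance satisfies $\|\tilde d\|\le(1+\epsilon)\|d_r\|$. Under $x_n=\varphi$, we obtain
$$
\dot V\le-V-\tfrac1{68}\|\nabla V\|^2+\nabla V\cdot\tilde d\le-V+17\|\tilde d\|^2\le-V+27\|d_r\|^2 .
$$
Thus Assumption 1 holds. The new plant agrees with the reference near $\Sigma$, so the controller fails by Lemma 5. ■

We can now answer the first part of Problem 1.

**Corollary 1.** Let $R>0$.

*(a)* For all $m,\ell\ge1$, a controller that achieves $R$ on all $R$-stabilizable plants (1) exists if and only if $k\le1$.

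*(b)* Fix the direction of $a$. A controller that achieves $R$ on all systems (2) with $p\in C^1$ satisfying Assumption 1 and $R^*<R$ exists if and only if $n\le3$. □

**Proof:** Part (a) follows from Theorems 1 and 3. Existence in (b) follows from Lemma 1 and Theorem 1. Nonexistence follows from Theorem 4, after a rotation, by taking $\bar d_1$ small enough that $R^*<R$. ■

**Remark 2.** Samari et al. (2025) do not assume that the direction of $a$ is known. With their $C^1$ disturbances, it can in principle be read from the exact state signal, since a unit jump in $u$ produces the jump $b_na$ in $\ddot x_r$. □

### 3.3 Impossibility for a Known Family with Growth Bounds

The plants of Section 3.2 depend on the controller and may vary extremely fast. With one more internal state, both features can be avoided. In the next family, the only route toward the origin from a certain cone is a tube of fixed width around an unknown ray. A controller that knows the ray can reach it. A controller that searches for it is carried outward faster than it can cover the possible directions.

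**Theorem 5.** Let $n\ge5$, and take $f,b_n,a$ as in Theorem 4. There are smooth maps $p_\theta$, $\theta\in[0,1]$, jointly continuous in $(x_r,\theta)$, with the following properties.

*(a)* The map $p_\theta$ and each of its derivatives have polynomial bounds independent of $\theta$.

*(b)* Assumption 1 holds with constants independent of $\theta$ and $\deg\varphi\le9$. For $n\ge6$, $V$ is a quadratic form.

*(c)* There is a constant $C$ such that, for every controller and every $\varrho\ge2$, the controller fails from $(\varrho,0,\dots,0)$ for all $\theta$ outside a set of measure at most $C/\varrho$.

In particular, every controller fails from some initial state for almost every $\theta$. □

**Proof:** Let $j=2$ if $n=5$, and $j=3$ otherwise. Write $x_r=(w,y)$ with $w=(s,\omega)\in\mathbb R\times\mathbb R^j$. When $n>6$, give the additional states the dynamics $\dot w_i=-w_i$ and add their squares to $V$. Below, $C$ denotes constants independent of $\theta$ and of the controller.

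*The family.* Let $\Gamma:[0,1]\to[0,\frac12]^j$ be a Peano curve. It is Hölder continuous with exponent $1/j$ and maps Lebesgue measure to the uniform probability measure (Milne, 1980). Extend it to $\mathbb R$ by constants. For a smooth probability density $\mu$ supported in $[-1,1]$, and for $s>0$, put
$$
\hat\Gamma(s,y)=\int\Gamma\big(y/s+\tau s^{-3}\big)\mu(\tau)\,d\tau
=s^3\int\Gamma(t)\,\mu(s^3t-s^2y)\,dt .
$$
Then $\|\hat\Gamma\|<1$, and all derivatives of $\hat\Gamma$ are polynomially bounded for $s\ge1$. Since $\Gamma$ is Hölder with exponent $1/3$, there is $A\ge1$ such that
$$
s\ge1,\quad|y-\theta s|\le s^{-2}\quad\Longrightarrow\quad\|s\hat\Gamma(s,y)-s\Gamma(\theta)\|\le A.\tag{7}
$$

Put $v=\omega-s\Gamma(\theta)$, $\eta=y-\theta s$ and $\operatorname{sat}(z)=z/\langle z\rangle$. For $s>0$, define
$$
\bar\beta=(1-\chi(s))\,\chi\Big(\frac{\|\omega\|}{2s}\Big),\qquad
\beta_\theta=\bar\beta\,\Big(1-\chi\Big(\frac{\|v\|}{2A}\Big)\Big),
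$$
and set both to zero for $s\le0$. With a constant $L$ to be chosen, let
$$
h=\big(0,\ Ls^{j-1}\operatorname{sat}(s\hat\Gamma-\omega)\big),\qquad
q_\theta=-w+\beta_\theta\,(2w+h),\qquad p_\theta=(q_\theta,0).\tag{8}
$$
Property (a) and joint continuity follow from these formulas.

*Stabilizability.* Use the coordinates $\zeta=(s,v)$. In them, the field $w$ becomes $\zeta$ and $h$ is unchanged. Set
$$W=\|\zeta\|^2+(3-j)\langle s\rangle\big(\langle v\rangle-1\big).$$
Direct differentiation gives
$$
\|\zeta\|^2\le W\le C\|\zeta\|^2,\qquad\|\nabla W\|\le C\|\zeta\|,\qquad\zeta\cdot\nabla W\ge2\|\zeta\|^2 .
$$
On the support of $\beta_\theta$, we have $s\ge1$ and $2A\le\|v\|\le5s$. There $\zeta\cdot\nabla W\le Cs^2$, and $\nabla_vW=\lambda v/\|v\|$ with a scalar $\lambda$ satisfying
$$s^2/2\le\lambda s^{j-1}\le Cs^3 .$$

Suppose first that $|\eta|\le s^{-2}$ on this support. By (7), $s\hat\Gamma-\omega=-v+\delta$ with $\|\delta\|\le\|v\|/2$. Since $\|v\|\ge2$,
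$$
\frac v{\|v\|}\cdot\operatorname{sat}(-v+\delta)\le-\frac{\|v\|/2}{\sqrt{1+9\|v\|^2/4}}\le-\frac14 .
$$
Hence $\nabla W\cdot h\le-Ls^2/8$. Fix $L$ so large that $\nabla W\cdot(2\zeta+h)\le0$ in this case.

If instead $|\eta|>s^{-2}$, then $\nabla W\cdot(2\zeta+h)\le Cs^3\le Cs^7\eta^2$. Without disturbances, it follows that everywhere
$$\dot W\le-2\|\zeta\|^2+C(1+s^8)\eta^2.\tag{9}$$

Take $V=W+\eta^2$ and $\varphi=-K(1+s^8)\eta$. Under $x_n=\varphi$, we have $\dot\eta=\varphi-\theta\dot s$ and $|\dot s|\le|s|$. For large $K$, (9) gives $\dot V\le-\|\zeta\|^2-\eta^2$. Since $\|\nabla V\|\le C\|x_r\|$, Young's inequality accounts for $d_r$ and yields Assumption 1. The function $V$ is quadratic when $j=3$. This proves (b).

*Failure.* Replace $\beta_\theta$ by $\bar\beta$ in (8) to obtain a reference plant independent of $\theta$. Take a maximal run from $(\varrho,0,\dots,0)$ on $[0,T)$, and put $g=\omega/s$. While $\|g\|\le2$, we have $\bar\beta=1$ and
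$$
s(t)=\varrho e^t,\qquad\dot g=Ls^{j-2}\operatorname{sat}\big(s(\hat\Gamma-g)\big).
$$
Since $\|\hat\Gamma\|<1$, the bound $\|g\|\le1$ persists. So either $T<\infty$ or the run is unbounded. If $T<\infty$, extend $g$ continuously to $T$.

Plant $\theta$ coincides with the reference on the open set $\|v\|>4A$. By Lemma 5, the controller fails on it unless
$$\|\Gamma(\theta)-g(t)\|\le4A/s(t)\quad\text{for some finite }t\le T.\tag{10}$$

Let $s_i=\varrho e^i$. On $[i,i+1]\cap[0,T]$, the curve $g$ has length at most $Cs_i^{j-2}$. It is therefore covered by $Cs_i^{j-1}$ balls of radius $1/s_i$. After enlarging their radii to $(4A+1)/s_i$, their total volume is at most $C/s_i$. Since $\Gamma(\theta)$ is uniformly distributed, the parameters satisfying (10) have measure at most $\sum_{i\ge0}C/s_i\le C/\varrho$. This proves (c). Letting $\varrho\to\infty$ gives the last assertion. ■

**Remark 3.** By (9) with $y=\theta s$, every member satisfies the inequalities of Assumption 3 with its own function $W$. So the countable list in Theorem 2 cannot be replaced by a continuous one-parameter family. Randomization does not help either. Part (c) holds for each seed, so for a jointly measurable randomized controller the success probability, averaged over $\theta$, is at most $C/\varrho$. □

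**Corollary 2.** Record finitely many trajectories of a member $\theta^*$ of this family on compact time intervals, with $\sup\|d_r\|<\bar d_1$. Then all $\theta$ in a neighborhood of $\theta^*$ are consistent with the complete recordings and the bound $\bar d_1$. Any controller computed from these data fails, from some initial state, on almost all of them. □

**Proof:** Plant $\theta$ reproduces the recordings under the disturbance $d_r+p_{\theta^*}(x_r)-p_\theta(x_r)$. By joint continuity, its norm is below $\bar d_1$ when $\theta$ is close to $\theta^*$. Now apply Theorem 5. ■

## 4 Illustrative Example

We give an analytical example; no simulation is reported. Consider (1) with $k=m=1$, no disturbances, any smooth chain with $f_i(0)=0$, and
$$\dot w=w^3+(1+w^4)\sin(\xi_1+e^w-1).$$
The right-hand side lies in no polynomial library, and its derivative with respect to $\xi_1$ changes sign infinitely often. With $\xi_1=0$, the internal dynamics are $\dot w=w+O(w^2)$, so they are unstable.

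Since $|w^3+w/2|<1+w^4$, the virtual feedback
$$\xi_1=1-e^w-\arcsin\frac{w^3+w/2}{1+w^4}$$
is smooth, and it gives $\dot w=-w/2$. By backstepping, the plant is $R$-stabilizable for every $R>0$. Algorithm 1 therefore achieves any prescribed $R$ from every initial state, without access to these formulas or to the functions in the chain.

## 5 Conclusion

For the plants (1), stabilizability alone permits library-free global control exactly when there is at most one internal state. For the systems of Samari et al. (2025), the corresponding threshold is order three. Beyond it, one known CLF replaces the library, whereas two quadratic candidates do not. Polynomial growth bounds make countably many candidates sufficient, but with three or more internal states a single unknown parameter can still defeat every controller.

We have not settled whether polynomial growth bounds alone suffice when $k=2$, or whether Theorem 5 holds with quadratic Lyapunov functions when $k=3$. Obtaining useful transient bounds in the positive cases also remains open.
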